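# Entropic Sigma Flows: Global Existence, Convergence to Labels and a Sharp Mass Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entropic sigma flow of Cassel, Boll, Petra, Albers and Schnörr evolves a map from a closed manifold to the probability simplex, with a domain metric that depends on the state. Their convergence theorem states that the natural parameters $\theta$ are unbounded in $L^2$, provided that the solution exists globally and is band-limited at all times. We determine the long-time behavior without either hypothesis. For regularizing metric operators, all $\alpha$-connections with $|\alpha|\le1$ and all regularization parameters $\varepsilon\ge0$, every solution is global, and $e^{-m^2t}\theta$ converges uniformly and exponentially to a constant vector, where $m^2$ is the mass parameter. For small mass, every solution converges to the barycenter of a face of the simplex. For the Fisher–Rao flow on a flat rectangular torus, this holds whenever $0<m^2<\lambda_1$, for any number of labels, and the limit is generically a vertex. The threshold $\lambda_1$, the first Laplace eigenvalue, is sharp. For a fixed volume form, we also enlarge the frequency band of the original theorem from order $\varepsilon$ to the optimal order $1/\log(1/\varepsilon)$.

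## 1 Introduction

### 1.1 Overview, Motivation

Sigma flows [CBP+24] are harmonic map heat flows from a closed manifold $(M,h_t)$ into the open simplex of probability vectors on $c$ labels. The simplex carries the Fisher–Rao metric $\mathfrak g$ or its regularization $\mathfrak g+\varepsilon\mathbb I$. The metric $h_t$ is computed from the current state. An entropic potential with weight $m^2$ is meant to drive the state to the vertices, which represent the labels.

The main theorem of that paper [CBP+24, Thm. 4.19] concerns the Levi-Civita connection and $\varepsilon>0$. It makes two assumptions:

1. The solution exists for all time.
2. At every time, its natural parameters $\theta$ are combinations of eigenfunctions of $-\Delta_{h_t}$ with eigenvalues below
$$\frac{m^2}{1+c_2/\varepsilon},\qquad c_2=\frac12\Big(1+\frac{c^2-1}{e}\Big).\tag{1.1}$$

The conclusion is that $\|\theta(t)\|_{L^2}$ is unbounded. Existence and global convergence are left open there. The second assumption concerns the whole trajectory, and the band (1.1) collapses at $\varepsilon=0$, the value used in the experiments of [CBP+24]. Unboundedness also does not identify a limit. The goal of this paper is to describe all solutions.

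### 1.2 Related Work

#### 1.2.1 Labeling Flows

Convergence of assignment flows on finite graphs is studied in [ZZS22], and a continuous-domain model in [SS21]. For sigma flows with $m=0$, a Lyapunov functional is given in [CBP+24, Prop. 4.10] when $\varepsilon>(c^2-1)/(2e)$. We know of no later analysis of the asymptotics of the entropic flow.

#### 1.2.2 Harmonic Maps and Parabolic Systems

The harmonic map heat flow into regular balls is treated in [Jos81], and the flow with a potential in [FRR00]. These works use a fixed domain metric and the Levi-Civita connection. Systems with quadratic gradient growth are solved by means of Lyapunov functions in [XŽ18]. Our existence proof adapts a known device, due to Caffarelli [Caf82] and Evans [Eva82]: the weak Harnack inequality is applied to several supersolutions tied by a constraint. The main new results concern $t\to\infty$, when the state can leave every compact subset of the target.

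#### 1.2.3 Logarithmic Nonlinearities

For the scalar equation $\partial_tw=\Delta w+m^2w\log w$, doubly exponential decay is studied in [AC17] and Harnack inequalities in [Lu23]. Our sharp threshold uses the integrated $\Gamma_2$ criterion of Bakry and Émery [BÉ85] and its verification on the circle by Émery and Yukich [ÉY87].

### 1.3 Contribution and Organization

We require $h_t$ to depend on the state through a regularizing operator (Definition 2.1). This includes fixed metrics, smoothed structure tensors, and smooth networks acting on smoothly convolved states. It excludes unsmoothed pullback metrics.

**Section 2** shows that the functions $e^{-m^2t}\log p_i$ are supersolutions of the heat equation, also when $\varepsilon>0$.

**Section 3** proves global existence and uniqueness in every dimension.

**Section 4** contains the main result, Theorem 4.3. Every solution satisfies
$$\|\theta(t)-e^{m^2t}a\|_\infty\le Ce^{(m^2-\gamma)t}$$
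for a constant vector $a$, with $\gamma>0$ independent of $m$ and of the initial datum. Theorem 4.5 gives the enlarged frequency band, with exponential growth as its conclusion.

**Section 5** treats fixed metrics. It proves generic convergence to a vertex for small mass. For the Fisher–Rao flow on flat rectangular tori, it shows that the supremum of the possible exponents $\gamma$ is $\lambda_1$.

## 2 Information Geometry and the Entropic Sigma Flow

### 2.1 Basic Notation

Let $(M,\bar h)$ be a closed connected Riemannian manifold of dimension $n$, and let $c\ge2$. Labels range over $0,\dots,c-1$. For $\theta\in\mathbb R^{c-1}$ we put $\theta^0=0$ and
$$\psi=\log\sum_je^{\theta^j},\qquad u_i=\theta^i-\psi,\qquad p_i=e^{u_i},\qquad H=-\sum_ip_iu_i\in[0,\log c].$$
The Fisher–Rao metric is $\mathfrak g=D^2\psi$. For maps defined on $M$ we write
$$\sigma^2=\sum_ip_i|du_i|^2,\qquad \Omega(t)=\max_i\operatorname{osc}_Mu_i(t),\qquad \mathcal L=\partial_t-\Delta_{h_t}.$$
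Norms of one-forms refer to $h_t$. Constants $C$ may change from line to line.

**Definition 2.1 (admissible operator).** Let $\mathcal O$ assign a $C^2$ metric to each $t\ge0$ and each continuous simplex-valued map $p$ on $M$. It is *admissible* if, for some $B\ge1$,
$$B^{-1}\bar h\le\mathcal O(t,p)\le B\bar h,\qquad\|\mathcal O(t,p)\|_{C^2}\le B,$$
$$\|\mathcal O(t,p)-\mathcal O(t',p')\|_{C^2}\le B\big(|t-t'|+\|p-p'\|_\infty\big).$$

**Definition 2.2 (entropic sigma-$\alpha$ flow [CBP+24]).** Let $\varepsilon\ge0$, $m\ge0$, $\alpha\in[-1,1]$ and $\beta=(1-\alpha)/2\in[0,1]$. The flow is
$$\mathcal L\theta=\Gamma(\theta)(d\theta,d\theta)+m^2\theta,\qquad \Gamma=\beta(\mathfrak g+\varepsilon\mathbb I)^{-1}D^3\psi,\qquad h_t=\mathcal O(t,p(t)),\tag{2.1}$$
where the two one-forms are contracted with $h_t$.

Throughout, $\mathcal O$ is admissible and $\theta(0)$ is smooth. We call the case $\varepsilon=\alpha=0$ the *Fisher–Rao flow*.

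### 2.2 The Flow in Logarithmic Coordinates

Put $r_0=0$ and $r_i=p_i/(p_i+\varepsilon)$ for $i\ge1$. Define
$$\pi_i=p_i(1-r_i),\qquad\Pi=\sum_i\pi_i,\qquad\kappa=\Pi^{-1}\sum_i\pi_i|du_i|^2.$$

**Proposition 2.3 (supersolution structure).** We have $\Gamma^i(d\theta,d\theta)=\beta r_i(|du_i|^2-\kappa)$, and solutions of (2.1) satisfy
$$\mathcal Lu_i=q_i+m^2(u_i+H),\qquad q_i=\beta r_i|du_i|^2+\beta(1-r_i)\kappa+(1-\beta)\sigma^2\ge0.\tag{2.2}$$

(a) If $\varepsilon>0$ or $\beta=0$, there is $K=K(\varepsilon)\ge1$ with $q_i\le Kq_j$ for all $i,j$.

(b) If $\varepsilon=0$, then $q_i=\beta|du_i|^2+(1-\beta)\sigma^2$. Moreover, the ranges over $M$ of $e^{-m^2t}(u_i-u_j)(t)$ form a decreasing family of intervals.

*Proof.* The $i$-th component of $D^3\psi(d\theta,d\theta)$ is $p_i(|du_i|^2-\sigma^2)$. Let $z=(\mathfrak g+\varepsilon\mathbb I)^{-1}D^3\psi(d\theta,d\theta)$, $z_0=0$ and $\bar z=\sum p_jz_j$. For $i\ge1$,
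$$p_i(z_i-\bar z)+\varepsilon z_i=p_i(|du_i|^2-\sigma^2).$$
Thus $z_i=r_i\big(|du_i|^2-(\sigma^2-\bar z)\big)$ for all $i$. Multiplying by $p_i$ and summing gives $\sigma^2-\bar z=\kappa$, which proves the formula for $\Gamma$. By the chain rule,
$$\mathcal L\psi=\sum_jp_j\mathcal L\theta^j-\sigma^2=\beta(\sigma^2-\kappa)-\sigma^2+m^2\sum_jp_j\theta^j.$$
Subtracting this from $\mathcal L\theta^i$ gives (2.2), because $\theta^i-\sum p_j\theta^j=u_i+H$.

(a) If $\beta=0$, then $q_i=\sigma^2$. If $\varepsilon>0$, put $\delta=\varepsilon/(1+\varepsilon)$. Then $\delta\le1-r_i\le1$, $\delta\sigma^2\le\kappa\le\sigma^2/\delta$ and $r_i|du_i|^2\le\sigma^2/\varepsilon$. Hence $\delta^2\sigma^2\le q_i\le2\sigma^2/\delta$.

(b) Here $\kappa=|du_0|^2$, which gives the formula for $q_i$. The function $v=e^{-m^2t}(u_i-u_j)$ solves $\mathcal Lv=\beta\langle du_i+du_j,dv\rangle$, and the maximum principle applies. ∎

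The coefficients of $\Gamma$ are smooth functions of $p$ on the closed simplex. Hence they and their $\theta$-derivatives are bounded on $\mathbb R^{c-1}$.

### 2.3 Linear Parabolic Estimates

Along a solution, $\mathcal L$ is uniformly parabolic, with bounded drift and with leading coefficients uniformly Lipschitz in space. Let $P_{s,t}$ be its evolution operator. For small $r$, let $Q_r=(t-r^2,t]\times B_r(x)$, where the ball refers to $\bar h$. We use the following standard estimates. Their constants depend only on $(M,\bar h)$ and $B$, and not on the time regularity of $h_t$.

**(L1) Kernel bounds** [Aro68]. For $0<\delta\le1$ and $f\ge0$ with $\bar h$-mean $\bar f$,
$$C_\delta^{-1}\bar f\le P_{s,s+\delta}f\le C_\delta\bar f.$$

**(L2) Weak Harnack inequality** [Tru68]. If $v\ge0$ and $\mathcal Lv\ge-A$ on $Q_{2r}$, with $A\ge0$, then the mean of $v$ over $(t-3r^2,t-2r^2)\times B_r(x)$ is at most $C(\inf_{Q_r}v+Ar^2)$.

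**(L3) Gradient estimate** (from the $W^{1,2}_k$ estimates of [Kry07] and Sobolev embedding).
$$\sup_{Q_{r/2}}|dv|\le C\big(r^{-1}\operatorname{osc}_{Q_r}v+r\sup_{Q_r}|\mathcal Lv|\big).$$
Up to a factor depending on $r$, the right side also bounds the parabolic $C^{1/2}$ seminorms of $v$ and $dv$ on $Q_{r/2}$.

We also use linear $L^k$ and Schauder theory [Lie96].

## 3 Global Existence

Call $\Sigma\subset\mathbb R^d$ *unordered* if $w,w'\in\Sigma$ and $w\ge w'$ componentwise imply $w=w'$.

**Lemma 3.1 (gradient bound).** Let $T\le\infty$, and let $w\in C^{1,2}([0,T)\times M,\mathbb R^d)$ satisfy $|\mathcal Lw|\le A(1+|dw|^2)$. Then $dw$ is bounded if either

(a) $w$ is uniformly continuous, or

(b) $\mathcal Lw_i\ge-A$ for all $i$, and $w$ takes values in a compact unordered set $\Sigma$.

*Proof.* Fix $t_0\in(0,T)$. We claim that $\operatorname{osc}_{Q_r}w\to0$ as $r\to0$, uniformly over cylinders with top time $t\ge t_0$. This is clear in case (a).

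In case (b), consider the radii $2^{-k}\rho$ for $0\le k\le N$, with $\rho$ small. Since $w$ is bounded, two consecutive radii $r,2r$ satisfy
$$\sum_i\big(\inf_{Q_r}w_i-\inf_{Q_{2r}}w_i\big)\le C/N.$$
Apply (L2) to $w_i-\inf_{Q_{2r}}w_i$ and sum over $i$. This yields one point $z'$ such that $w_i\ge w_i(z')-\eta$ on $Q_{2r}$ for all $i$, where $\eta=C(N^{-1}+\rho^2)$. By compactness, points $w,w'\in\Sigma$ with $w_i\ge w_i'-\eta$ for all $i$ are uniformly close as $\eta\to0$. The claim follows.

Suppose that $dw$ is unbounded. Then there are points $(t,x)$ with $t\ge t_0$ at which $G=|dw(t,x)|=\max_{[0,t]\times M}|dw|$ is arbitrarily large. Estimate (L3) with $r=\delta/G$ gives
$$1\le C\delta^{-1}\operatorname{osc}_{Q_{\delta/G}}w+2CA\delta.$$
Fixing $\delta$ small and letting $G\to\infty$ gives a contradiction. ∎

**Theorem 3.2 (global existence).** The flow (2.1) has a unique classical solution on $[0,\infty)\times M$.

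*Proof.* Fix $k>2(n+2)$. Let $\tilde\theta$ lie in the closed unit ball about $\theta(0)$ in $X=C([0,\tau],C^1)$. Evaluate the metric and the right side of (2.1) at $\tilde\theta$, and solve the resulting linear problem for $\theta$. Linear theory gives $\|\theta-\theta(0)\|_{W^{1,2}_k}\le C\tau^{1/k}$, with $C$ depending on $\|\theta(0)\|_{C^2}$. For two inputs, the Lipschitz property of $\mathcal O$ then gives
$$\|\theta_1-\theta_2\|_{W^{1,2}_k}\le C\tau^{1/k}\|\tilde\theta_1-\tilde\theta_2\|_X.$$
On functions vanishing at $t=0$, the embedding $W^{1,2}_k\subset X$ is uniform in $\tau\le1$. We therefore have a contraction for small $\tau$. Its fixed point is classical by Schauder theory. This proves local existence and uniqueness.

Suppose that the maximal time $T$ is finite. By (2.2), $\mathcal L(e^{-m^2t}u_i)\ge0$, so
$$e^{m^2(t-s)}\min_Mu_i(s)\le u_i(t)\le0\qquad(s\le t).\tag{3.1}$$
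Thus $u$ stays in a compact subset of the unordered set $\{\sum e^{u_i}=1\}$. By (2.2) and Lemma 3.1(b), $d\theta$ is bounded. By (L3), the coefficients and the right side of (2.1) are uniformly Hölder continuous near $T$. Schauder estimates bound $\|\theta(t)\|_{C^2}$ as $t\uparrow T$, so the solution extends beyond $T$. This is a contradiction. ∎

## 4 Long-Time Behavior

### 4.1 Two Oscillation Estimates

The first lemma shows that supersolutions with comparable sources lose oscillation when their values are unordered. The size of the sources $G_i$ does not enter.

**Lemma 4.1 (contraction).** Let $N\in\mathbb N$, $K\ge1$ and $z=\max_i\|Z_i(s)\|_\infty$, where $Z_0,\dots,Z_{c-1}$ satisfy
$$\mathcal LZ_i=G_i+F_i,\qquad0\le G_i\le KG_j\quad\text{for all }i,j$$
on $[s,s+N]\times M$. Put $E=\int_s^{s+N}\max_i\|F_i(t)\|_\infty dt$. Assume that, for all $t,x,y$,
$$\min_iZ_i(t,x)\le0,\qquad\min_i\big(Z_i(t,x)-Z_i(t,y)\big)\le0.\tag{4.1}$$
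Then $|Z_i|\le(K+1)(z+E)$. Moreover, for some $l\in\{1,\dots,N\}$,
$$\max_i\operatorname{osc}_MZ_i(s+l)\le C_1(z/N+E),$$
where $C_1$ depends only on $(M,\bar h),B,c,K$.

*Proof.* Put $R_i(t',t)=\int_{t'}^tP_{\tau,t}G_i(\tau)\,d\tau$ and $Y_i(t)=P_{s,t}Z_i(s)+R_i(s,t)$. Then $|Y_i-Z_i|\le E$ and $0\le R_i\le KR_j$.

By (4.1), at each point some $j$ has $R_j(s,t)\le z+E$. Hence $-z\le Y_i\le z+K(z+E)$, which gives the first assertion.

The minima $\mu_i(t)=\min_MY_i(t)$ are nondecreasing. So for some $t=s+l$,
$$d:=\sum_i\big(\mu_i(t)-\mu_i(t-1)\big)\le C(z+E)/N.$$
Write $Y_i(t)-\mu_i(t-1)=A_i+R_i$, where
$$A_i=P_{t-1,t}\big(Y_i(t-1)-\mu_i(t-1)\big)\ge0,\qquad R_i=R_i(t-1,t).$$
Since $\min A_i\le d$, (L1) gives $A_i\le Cd$ everywhere. At a minimum point $y$ of $Y_0(t)$ we have $R_0(y)\le d$. Therefore $R_j(y)\le Kd$ and $Y_j(t,y)\le\mu_j(t-1)+Cd$ for all $j$.

For any $x$, (4.1) provides $j$ with $Y_j(t,x)\le Y_j(t,y)+2E$. Then $R_j(x)\le Cd+2E$, and so $R_i(x)\le K(Cd+2E)$ for all $i$. This bounds $A_i+R_i$ and proves the second assertion. ∎

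For $\varepsilon=0$ and $\beta>0$, the sources $q_i$ are not comparable. In this case the gradient term itself bounds the oscillation. The shift by $1/2$ below plays the role of the self-improvement of reverse Hölder inequalities; cf. [Kaz94].

**Lemma 4.2 (bounded oscillation).** If $\varepsilon=0$ and $\beta>0$, then $\limsup_{t\to\infty}\Omega(t)\le C_0$. The constant is independent of the initial datum and is uniform for $m\le1$.

*Proof.* Let $w_i=p_i^\beta$ and $W=\sum w_i\in[1,c]$. By Proposition 2.3(b),
$$\mathcal Lw_i=(U+m^2\log w_i)w_i,\qquad U=\beta\big((1-\beta)\sigma^2+m^2H\big)\ge0.$$
Hence $\mathcal LW\ge UW-cm^2$. Fix $i$ and put
$$w=w_i,\qquad k=2c,\qquad z=w^k(W-\tfrac12)^{1-k}.$$
The function $(x,y)\mapsto x^ky^{1-k}$ is convex for $x,y>0$, and $(k-1)W/(W-\frac12)\ge k$. The unknown potential $U$ therefore drops out:
$$\frac{\mathcal Lz}z\le k\frac{\mathcal Lw}w-(k-1)\frac{\mathcal LW}{W-\frac12}\le m^2(\log z+C).\tag{4.2}$$
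Here we used $|\log z-k\log w|\le C$.

Let $\delta=\log(1+\frac1{2k})/\max(1,m^2)$ and $\eta=e^{m^2\delta}-1\le\frac1{2k}$. Fix $s$, and let $A_+$ and $A_-$ be the maximum and minimum of $\log w(s)$. On $[s,s+\delta]$, (3.1) and comparison of (4.2) with the corresponding ODE give
$$\log w\ge e^{m^2(t-s)}A_-,\qquad\log z\le ke^{m^2(t-s)}A_++C.$$
Insert these bounds in $\mathcal Lw\ge m^2w\log w$ and in (4.2). We obtain
$$w(s+\delta)\ge e^{\eta A_-}P_{s,s+\delta}w(s),\qquad z(s+\delta)\le Ce^{k\eta A_+}P_{s,s+\delta}z(s).$$
Let $e^I$ be the mean of $w(s)$, so that $I\ge A_-$. Since $z(s)\le Ce^{(k-1)A_+}w(s)$, (L1) yields
$$\eta A_-+I-C\le\log w(s+\delta)\le\eta A_++(1-\tfrac1k)A_++\tfrac1kI+C.$$
Thus $\operatorname{osc}\log w(s+\delta)\le(1-\frac1{2k})\operatorname{osc}\log w(s)+C$. Iteration proves the lemma. ∎

### 4.2 Convergence to the Boundary

**Theorem 4.3 (asymptotics of all solutions).** Let $\varepsilon\ge0$ and $\alpha\in[-1,1]$. There is $\gamma>0$, depending only on $(M,\bar h),B,c,\varepsilon,\alpha$, with the following property. For every $m\ge0$ and every initial datum, there are $a\in\mathbb R^{c-1}$ and $C<\infty$ such that
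$$\|\theta(t)-e^{m^2t}a\|_\infty\le Ce^{(m^2-\gamma)t}\qquad(t\ge0).\tag{4.3}$$
If $\varepsilon=0$ and $\alpha<1$, then also, for every $m$,
$$\sup_{t\ge0}\|\theta(t)-e^{m^2t}a\|_\infty<\infty.\tag{4.4}$$

*Proof.* Fix $s\ge0$ and $x_0\in M$. Let $u^*(t)$ and $H^*(t)$ belong to the spatially constant solution $e^{m^2(t-s)}\theta(s,x_0)$. Then $V_i=u_i-u_i^*$ satisfies
$$\mathcal LV_i=q_i+m^2(V_i+H-H^*),\qquad|V_i(s)|\le\Omega(s).$$
Probabilities sum to one, so $V$ satisfies (4.1). Along the path $p_i^\lambda\propto e^{u_i^*+\lambda V_i}$, the entropy has derivative $-\sum_ip_i^\lambda\log p_i^\lambda\,(V_i-\sum_jp_j^\lambda V_j)$. Therefore
$$|H-H^*|\le\min\big(1,2\max_i|V_i|\big)\log c.\tag{4.5}$$

*Case 1: $\varepsilon>0$ or $\beta=0$.* Apply Lemma 4.1 to
$$Z_i=e^{-m^2(t-s)}V_i,\qquad G_i=e^{-m^2(t-s)}q_i,\qquad F_i=m^2e^{-m^2(t-s)}(H-H^*),$$
with a fixed $N\ge4C_1$. By (4.5) and the first assertion of that lemma,
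$$E\le\log c,\qquad E\le2m^2N(K+1)(\Omega(s)+E)\log c.$$
The second bound gives $m_0>0$, depending only on $N,K,C_1,c$, such that $E\le\Omega(s)/(4C_1)$ for $m\le m_0$. For $m>m_0$ we use the first bound. Put $\tilde\Omega(t)=e^{-m^2t}\Omega(t)$. In both ranges there is $l\in\{1,\dots,N\}$ with
$$\tilde\Omega(s+l)\le\tfrac12\tilde\Omega(s)+Ce^{-m_0^2s}.\tag{4.6}$$
Since $e^{-m^2t}\theta^i(t,x)-e^{-m^2s}\theta^i(s,x_0)=e^{-m^2s}(Z_i-Z_0)(t,x)$, we also have
$$\operatorname{osc}_{[s,s+N]\times M}\big(e^{-m^2t}\theta\big)\le C\big(\tilde\Omega(s)+e^{-m_0^2s}\big).\tag{4.7}$$

Iterate (4.6) from $s_0=0$. This gives times $s_k$ with $1\le s_{k+1}-s_k\le N$ and $\tilde\Omega(s_k)\le C\rho^k$, for any fixed $\rho\in(\max(\frac12,e^{-m_0^2}),1)$. Summing (4.7) over these times proves (4.3) with $\gamma=N^{-1}\log(1/\rho)$.

*Case 2: $\varepsilon=0$ and $\beta>0$.* By Proposition 2.3(b), we may choose $a^i$ in the intersection of the ranges of $e^{-m^2t}\theta^i(t)$. Then
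$$\|\theta^i(t)-e^{m^2t}a^i\|_\infty\le2\Omega(t).\tag{4.8}$$
Lemma 4.2 now gives (4.4). For any $m_0>0$, this implies (4.3) with exponent $m_0^2$ whenever $m\ge m_0$. It remains to prove exponential decay of $\Omega$ for small $m$.

Assume $m^2N\le1$, and take $s$ so large that $\Omega\le C_0+1$ on $[s,\infty)$. Proposition 2.3(b) gives $|V_i-V_j|\le2e^{m^2(t-s)}\Omega(s)$. As $\min_iV_i\le0\le\max_iV_i$, it follows that $|V_i|\le6\Omega(s)$ on $[s,s+N]$. The functions $Z_i=e^{\beta V_i}-1$ satisfy (4.1) and
$$\mathcal LZ_i=\beta(1-\beta)e^{\beta V_i}\sigma^2+\beta m^2e^{\beta V_i}(V_i+H-H^*).$$
Take the two terms as $G_i$ and $F_i$. Lemma 4.1 applies with $K=e^{12(C_0+1)}$, $z\le C\Omega(s)$ and $E\le Cm^2N\Omega(s)$. The map $V_i\mapsto Z_i$ is bi-Lipschitz on the relevant interval. Hence, for some $l\in\{1,\dots,N\}$,
$$\Omega(s+l)\le C(N^{-1}+m^2N)\,\Omega(s),$$
with $C$ independent of $N$, $m$ and the initial datum. Choose $N$, and then $m_0$, so that the factor is at most $1/2$ for $m\le m_0$. Iteration, together with $\Omega\le12\Omega(s)$ on $[s,s+N]$, gives $\Omega(t)\le C2^{-t/N}$. Thus (4.3) holds with $\gamma=\min(m_0^2,N^{-1}\log2)$. ∎

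For $m=0$, the theorem gives exponential convergence to a constant for every $\varepsilon\ge0$. To state the consequences for $m>0$, put
$$a^0=0,\qquad b_i=\max_ja^j-a^i,\qquad J=\{i:b_i=0\}.$$

**Corollary 4.4 (selection of labels).** Let $m>0$.

(a) Uniformly on $M$, $\log p_i(t)=-(b_i+o(1))e^{m^2t}$. If $J=\{j\}$, then $p(t)$ converges to the vertex $e_j$ uniformly and doubly exponentially.

(b) If $m^2<\gamma$, then $p(t)$ converges uniformly to the uniform distribution on $J$. Either $\theta(t)\to0$ exponentially, or $\min_M|\theta(t)|$ grows like $e^{m^2t}$.

(c) If $\varepsilon=0$ and $\alpha<1$, then $\inf_{t,x}p_i>0$ for $i\in J$. In particular, convergence to a vertex at one point of $M$ implies uniform convergence to that vertex.

(d) If $p_j^K>p_i$ on $M$ at $t=0$ for all $i\ne j$, then $J=\{j\}$. Here $K$ is as in Proposition 2.3(a) if $\varepsilon>0$, and $K=1$ if $\varepsilon=0$.

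*Proof.* Parts (a)–(c) follow from (4.3), (4.4) and $u_i=-\log\sum_je^{\theta^j-\theta^i}$. For (d), the minimum of $e^{-m^2t}(Ku_j-u_i)$ is nondecreasing. For $\varepsilon=0$ this is Proposition 2.3(b), and for $\varepsilon>0$ the function is a supersolution by Proposition 2.3(a). Hence $b_i>Kb_j\ge0$ for all $i\neq j$. ∎

### 4.3 The Optimal Frequency Band

**Theorem 4.5 (frequency criterion).** Let $\varepsilon>0$ and
$$L_\varepsilon=1+(1-\alpha)(c-1)\log\Big(1+\frac1{e\varepsilon}\Big).$$
Suppose that the volume form of $h_t$ is independent of $t$, and that $\|d\theta(t)\|_{L^2}^2\le\mu(t)\|\theta(t)\|_{L^2}^2$ with $\mu$ locally integrable. Then
$$\|\theta(t)\|_{L^2}\ge\|\theta(0)\|_{L^2}\exp\Big(m^2t-L_\varepsilon\int_0^t\mu\Big).$$

*Proof.* Put $\ell=\log(1+1/(e\varepsilon))$. Since $\ell e^\ell\ge e^\ell-1=1/(e\varepsilon)$, we have
$$-x\log x\le\ell x+e^{-\ell-1}\le\ell(x+\varepsilon)\qquad(x>0).\tag{4.9}$$
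Recall that $\pi_j=\varepsilon r_j$ for $j\ge1$, that $\theta^0=0$, and that $\sum\pi_j(|du_j|^2-\kappa)=0$. Using $\kappa\ge\pi_j|du_j|^2/\Pi$, we get
$$-\theta\cdot\Gamma(d\theta,d\theta)=\frac\beta\varepsilon\sum_j\pi_j|u_j|\big(|du_j|^2-\kappa\big)\le\beta\sum_j\frac{\pi_j|u_j|}{\varepsilon}\Big(1-\frac{\pi_j}\Pi\Big)|du_j|^2.$$
For $j\ge1$, the coefficient of $|du_j|^2$ in the last sum is at most $r_j|u_j|\le\ell$, by (4.9). For $j=0$, put $R=\sum r_j\le c-1$. The coefficient is $p_0|u_0|R/(p_0+\varepsilon R)$. It increases with $R$, so it is at most $(c-1)\ell$.

For $v\in\mathbb R^{c-1}$ and $\bar v=\sum_{j\ge1}p_jv_j$, we have
$$(c-1)\bar v^2+\sum_{j\ge1}(v_j-\bar v)^2\le2(c-1)|v|^2.$$
Indeed, the left side is convex in $p$, and at the vertices the bound follows from $\sum_{1\le j<k}(v_j-v_k)^2\le(c-1)|v|^2$. Consequently,
$$-\theta\cdot\Gamma(d\theta,d\theta)\le(L_\varepsilon-1)|d\theta|^2.\tag{4.10}$$
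Testing (2.1) with $\theta$ gives $\frac12\frac d{dt}\|\theta\|_{L^2}^2\ge(m^2-L_\varepsilon\mu)\|\theta\|_{L^2}^2$. ∎

**Remark 4.6 (comparison with the original theorem).** For $\alpha=0$ we have $L_\varepsilon\le1+(c-1)/(e\varepsilon)<1+c_2/\varepsilon$. So the band condition (1.1) forces exponential growth if $\theta(0)\not\equiv0$. The stationary solution $\theta\equiv0$ must be excluded in [CBP+24, Thm. 4.19] as well.

The proof given there differentiates integrals with the volume form held fixed. A varying volume form can be handled as follows. Suppose that the density of $\mathrm{vol}_{\bar h}$ with respect to $\mathrm{vol}_{h_t}$ has $\max/\min\le\rho$, and that $\theta(t)$ contains only eigenvalues at most $\mu$. Test (2.1) with $\theta\,\mathrm{vol}_{\bar h}$, and use (4.10) and $\|\Delta_{h_t}\theta\|_{L^2(h_t)}\le\mu\|\theta\|_{L^2(h_t)}$. This gives the growth rate $m^2-\rho L_\varepsilon\mu$, which covers (1.1) for all small $\varepsilon$.

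**Proposition 4.7 (the logarithm is necessary).** Let $c=2$, $\alpha=0$ and $0<\varepsilon\le1/e$. On every flat rectangular torus there are $m>0$ and a nonzero stationary solution with
$$\|d\theta\|_{L^2}^2\le\frac{96\,m^2}{\log(1/\varepsilon)}\|\theta\|_{L^2}^2.$$

*Proof.* Let $g(\theta)=e^\theta/(1+e^\theta)^2+\varepsilon$. A stationary solution depending on one coordinate satisfies
$$g(\theta)\theta''+\tfrac12g'(\theta)\theta'^2+m^2\theta g(\theta)=0.\tag{4.11}$$
The quantity $\frac12g\theta'^2+m^2\int_0^\theta yg(y)\,dy$ is conserved. Take the periodic orbit of amplitude $R=\log(1/\varepsilon)\ge1$, and choose $m$ so that its period is a side length of the torus.

On $[-R,R]$ we have $\frac14e^{-|\theta|}\le g\le2e^{-|\theta|}$. Hence $\theta'^2\le16m^2(1+R)$. Over a quarter period,
$$\int\theta'^2dx\le4mR\sqrt{1+R},\qquad\int\theta^2dx\ge\frac{R^3}{12m\sqrt{1+R}}.$$
The quotient is at most $48m^2(1+R)/R^2\le96m^2/R$. ∎

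## 5 Sigma Flows with a Fixed Metric

In this section $h_t=h$ is a fixed smooth metric, and $\lambda_1$ is the first positive eigenvalue of $-\Delta=-\Delta_h$.

### 5.1 Generic Convergence to a Vertex

**Lemma 5.1 (stability of nearly constant solutions).** Let $0<\nu<\lambda_1-m^2$. There are $\delta_0,C>0$ such that $\|d\theta(s)\|_\infty\le\delta\le\delta_0$ implies
$$\|d\theta(t)\|_\infty\le C\delta e^{-\nu(t-s)}\qquad(t\ge s).$$
If $\xi$ is the difference of two such solutions, or solves the equation linearized along one, then
$$\|e^{-m^2(t-s)}\xi(t)-e^{(t-s)\Delta}\xi(s)\|_{C^1}\le C\delta\|\xi(s)\|_{C^1}\qquad(t\ge s).\tag{5.1}$$

*Proof.* The heat semigroup satisfies
$$\|de^{t\Delta}f\|_\infty\le Ce^{-\lambda_1t}\min\big(\|df\|_\infty,(1+t^{-1/2})\|f\|_\infty\big).$$
Put $X(t)=\sup_{s\le\tau\le t}e^{\nu(\tau-s)}\|d\theta(\tau)\|_\infty$. As $\Gamma$ is bounded, Duhamel's formula gives $X\le C\delta+CX^2$. The first assertion follows by continuity.

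As $D\Gamma$ is also bounded, $\zeta=e^{-m^2(t-s)}\xi$ satisfies $|\mathcal L\zeta|\le C\delta e^{-\nu(t-s)}\|\zeta(t)\|_{C^1}$. By Duhamel's formula, the left side of (5.1) is at most $C\delta\sup_{[s,t]}\|\zeta\|_{C^1}$. For small $\delta$, absorption bounds this supremum by $C\|\xi(s)\|_{C^1}$. ∎

**Proposition 5.2 (generic labeling).** Let $0<m^2<\min(\gamma,\lambda_1)$, where $\gamma$ is any exponent for which (4.3) holds for all initial data. Then the data for which $p(t)$ converges to a vertex form an open dense subset of $C^\infty(M,\mathbb R^{c-1})$.

*Proof.* The function $w=\theta-e^{m^2t}a$ tends to zero uniformly, so it is uniformly continuous. By Lemma 3.1(a), $dw$ and $\mathcal Lw$ are bounded. Then (L3), with $r$ arbitrarily small, gives $\|d\theta(t)\|_\infty\to0$.

On bounded time intervals, solutions depend differentiably on their data in $C^1$ [Hen81, Ch. 3]. Letting $t\to\infty$ in (5.1) therefore shows that $a$ depends continuously on $\theta(0)$. By Corollary 4.4(b), the set in question is $\{|J|=1\}$, which is open. It remains to show that each closed set $\{a^i=a^j\}$, $i\ne j$, has empty interior.

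Fix a datum in this set, a small $\delta$, and $s$ such that $\|d\theta(t)\|_\infty<\delta$ for $t\ge s$. Choose a constant unit vector $v$ with $v^i-v^j=1$, where $v^0=0$. By (5.1), the linearized evolution from $s$ to $s+1$ maps $e^{-m^2}v$ to $v+O(\delta)$ in $C^1$. This evolution is bounded from $L^2$ to $C^1$.

The linearized evolution from $0$ to $s$ has dense range in $L^2$. Indeed, its adjoint is injective by backward uniqueness [BT73]: a solution of $\|\partial_t\zeta-\Delta\zeta\|_{L^2}\le C\|\zeta\|_{H^1}$ that vanishes at the final time vanishes identically. Hence some smooth $\xi(0)$ yields $\xi(s+1)=v+O(\delta)$ in $C^1$.

Let $\theta_\lambda$ start from $\theta(0)+\lambda\xi(0)$. For small $\lambda$, we have $\theta_\lambda(s+1)-\theta(s+1)=\lambda(v+O(\delta))$. By (5.1),
$$e^{m^2(s+1)}(a_\lambda-a)=\lambda\big(v+O(\delta)\big).$$
The implied constants do not depend on $s$. For $\delta$ small enough, $a_\lambda^i\ne a_\lambda^j$ for all small $\lambda\ne0$. ∎

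### 5.2 The Sharp Mass Threshold

Let $\Lambda$ be the largest constant such that
$$\int_Me^v\big(|\nabla^2v|^2+\operatorname{Ric}(\nabla v,\nabla v)\big)\ge\Lambda\int_Me^v|dv|^2\qquad(v\in C^\infty(M)).$$
This is the integrated criterion of [BÉ85]. Testing with small multiples of a first eigenfunction gives $\Lambda\le\lambda_1$. Positive Ricci curvature implies $\Lambda>0$.

**Lemma 5.3 (flat tori; cf. [ÉY87]).** On a flat rectangular torus, $\Lambda=\lambda_1$.

*Proof.* On a coordinate circle put $w=e^{v/2}$. Integration by parts and Wirtinger's inequality give
$$\int e^vv''^2=4\int w''^2+\frac1{12}\int e^vv'^4\ge4\lambda_1\int w'^2=\lambda_1\int e^vv'^2.$$
Integrate over the other coordinates, sum over the directions, and discard the mixed derivatives. ∎

**Theorem 5.4 (sharp threshold).** Let $\varepsilon=\alpha=0$, and let $c\ge2$ be arbitrary.

(a) Estimate (4.3) holds for every $\gamma<\Lambda$. If $0<m^2<\Lambda$, every solution converges uniformly to the barycenter of a face of the simplex. For an open dense set of initial data, the limit is a vertex and the convergence is doubly exponential.

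(b) On a flat rectangular torus, (a) holds with $\Lambda=\lambda_1$. For every $m^2>\lambda_1$ there is a nonconstant stationary solution. In particular, Theorem 4.3 fails for every $\gamma>\lambda_1$.

*Proof.* (a) For $m^2\ge\Lambda$, estimate (4.3) follows from (4.4). Let $m^2<\Lambda$. Equation (2.2) reads
$$\partial_tu_i=\mathcal Au_i+f,\qquad\mathcal Av=\Delta v+\tfrac12|dv|^2+m^2v,\qquad f=\tfrac12\sigma^2+m^2H.$$
Integration by parts and Bochner's formula give
$$\int\mathcal Av\,\Delta e^v=\int e^v\big(|\nabla^2v|^2+\operatorname{Ric}(\nabla v,\nabla v)-m^2|dv|^2\big)\ge(\Lambda-m^2)\int e^v|dv|^2.\tag{5.2}$$
For $\mathcal E(v)=\int e^v(\frac12|dv|^2-m^2v)$, direct differentiation gives
$$\frac d{dt}\mathcal E(v)=-\int e^v\,\partial_tv\,(\mathcal Av+m^2).\tag{5.3}$$

*Step 1: uniform gradient bounds.* The vector $w=(\sqrt{p_i})_i$ lies in the closed positive orthant of the unit sphere, which is compact and unordered. It satisfies $\mathcal Lw_i=\frac12w_i(f+m^2u_i)$, where $\sigma^2=4|dw|^2$ and $w_iu_i$ is bounded. Lemma 3.1(b) with $T=\infty$ bounds $\sigma$, and hence $f$.

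By (4.4), $\tilde u_i=u_i+b_ie^{m^2t}$ is bounded. So is
$$\mathcal Le^{\tilde u_i/2}=\tfrac12e^{\tilde u_i/2}(f+m^2\tilde u_i).$$
By (L3), each $du_i(t)$ is bounded in $C^{1/2}(M)$, uniformly for $t\ge1$.

*Step 2: the Fisher–Rao energy.* Call a nonnegative function of $t$ *negligible* if its mean over $[1,T]$ tends to zero as $T\to\infty$. Square roots of negligible functions are negligible.

Put $D=\sum_i\int p_i(\partial_tu_i)^2$. Since $\sum p_i\partial_tu_i=0$, (5.3) gives $\frac d{dt}\sum_i\mathcal E(u_i)=-D$. Each $\mathcal E(u_i)$ is nonnegative, so $D$ is integrable in time.

Now sum (5.2) over $v=u_i$. The coupling term $f$ cancels, because $\sum\Delta p_i=0$. By Step 1, $\Delta p_i=p_i(\partial_tu_i-m^2u_i+O(1))$. Since $\sum p_iu_i^2$ is bounded,
$$(\Lambda-m^2)\int\sigma^2\le\sum_i\int\partial_tu_i\,\Delta p_i\le D+C\sqrt D.$$
So $\int\sigma^2$ is negligible. Let $f_0$ be $f$ minus its spatial mean. We have $|dH|=|\sum p_iu_i\,du_i|\le C\sigma$, and $\sigma$ is bounded. The Poincaré inequality gives $\|f_0\|_{L^2}^2\le C\int\sigma^2$, which is negligible.

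*Step 3: all labels, including the vanishing ones.* Fix $i$ and put $v=u_i-\log\int p_i$. Then $\int e^v=1$, and $v$, $dv$ and $\mathcal E(v)$ are bounded. For some function $k(t)$,
$$\partial_tv=\mathcal Av+f_0+k(t).$$
Since $\int e^v\partial_tv=0$, (5.3) gives
$$\frac d{dt}\mathcal E(v)\le-\frac12\int e^v(\partial_tv)^2+\frac12\int e^vf_0^2.$$
Therefore $\eta^2$ is negligible, where $\eta=\|\partial_tv-f_0\|_{L^2}$. As $\Delta v$ has mean zero, the equation for $v$ gives $\|\Delta v\|_{L^2}\le\eta+C$. By (5.2),
$$(\Lambda-m^2)\int e^v|dv|^2\le\int(\partial_tv-f_0)\,\Delta e^v\le C\eta(1+\eta).$$
Summing over $i$ shows that $\|d\theta\|_{L^2}^2$ is negligible.

*Step 4: conclusion.* By Step 3 and the Hölder bound of Step 1, $\|d\theta(t_k)\|_\infty\to0$ along a sequence of times. Lemma 5.1 and (4.8) give
$$\|\theta(t)-e^{m^2t}a\|_\infty\le Ce^{-\nu t}\qquad\text{for every }0<\nu<\lambda_1-m^2.$$
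This proves (4.3) for every $\gamma<\Lambda$. Corollary 4.4 and Proposition 5.2 give the remaining assertions.

(b) The first assertion is Lemma 5.3. Let $L$ be the longest side of the torus, so that $\lambda_1=(2\pi/L)^2$. Seek a solution with $\theta^1=\theta$ depending only on that coordinate, and $\theta^i=0$ for $i\ge2$. The stationary system reduces to (4.11) with
$$g(\theta)=\frac{(c-1)e^\theta}{(c-1+e^\theta)^2}.$$
The potential $\Phi(\theta)=\int_0^\theta yg(y)\,dy$ satisfies $\Phi(-\infty)=\log\frac c{c-1}\le\log c=\Phi(+\infty)$. So every $-R<0$ is the left turning point of a periodic orbit. Its period is continuous in $R$ and tends to $2\pi/m$ as $R\to0$.

For $\theta\le0$, $g(\theta)$ is comparable to $e^\theta$. The conservation law then gives $\theta'^2\le Cm^2(1+|\theta|)$, uniformly in $R$. Hence the period tends to infinity with $R$. If $m^2>\lambda_1$, then $L>2\pi/m$, and some orbit has period $L$. This solution violates (4.3) whenever $\gamma>m^2$. ∎

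## 6 Conclusion

### 6.1 Summary

**Existence and asymptotics.** With an admissible metric operator, the entropic sigma-$\alpha$ flow has a unique global solution, whose leading behavior is given by one constant vector $a$. Labels that do not maximize $a$ vanish uniformly and doubly exponentially.

**Labeling.** For the Fisher–Rao flow on a flat rectangular torus, generic data converge to a vertex when $0<m^2<\lambda_1$, and nonconstant stationary solutions exist when $m^2>\lambda_1$. By Corollary 4.4(c), the flow with $\varepsilon=0$ and $\alpha<1$ never converges to different vertices at different points. A segmentation with several labels must therefore come from finite stopping times or from rounding interior states.

### 6.2 Further Work

We have not determined the optimal exponent $\gamma$ for general metrics or for $(\varepsilon,\alpha)\ne(0,0)$, and we have not settled convergence at the endpoint $m^2=\lambda_1$. Metric operators without smoothing, and the semi-discrete flow used in computations, are outside the scope of our proofs.
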